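# Sharp limits for the tracking accuracy of nodal finite element controls of the wave equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well the exact solution of the wave equation can track a target from $H^s_0(Q)$, $0<s\le 1$, when the distributed control lies in a space-time finite element space with one unknown per node. For the Poisson equation, Langer, Löscher, Steinbach and Yang obtain the order $h^s$, both with continuous piecewise linear controls and with piecewise constant controls on the dual mesh. For the wave equation with unit speed, on the Kuhn mesh of the unit space-time cube in $d\ge2$ space dimensions, we prove that the worst-case $L^2$ error of the *best* control is of exact order $h^{3s/4}$ and $h^{2s/3}$, respectively. No regularization parameter, solver or recovery procedure can improve these orders. For $d\ge 2$ and any wave speed, the order $h^s$ is unattainable whenever the control space is locally spanned by the scaled lattice translates of one compactly supported function with non-zero mean. For $d=1$ and piecewise linear controls on the Kuhn mesh, the order $h^s$ holds if and only if the wave speed is rational. Otherwise the critical exponent is $4\mu s/(5\mu-1)$, where $\mu$ is the irrationality exponent of the speed. This equals $8s/9$ for almost every speed.

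**Keywords:** optimal control, wave equation, space-time finite elements, control recovering, lower error bounds, small divisors

**MSC:** 49M25, 35L05, 65M15, 65M60, 41A25

## 1 Introduction, motivation, and preliminaries

Tracking-type optimal control problems for partial differential equations have been studied since the book of Lions [13]. A numerical method for such a problem returns a discrete state and a discrete control. Only the control acts on the physical system, so its quality has to be judged by the exact state that it generates.

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polytope, $Q=(0,T)\times\Omega$, and $\gamma>0$. We consider the cost functional

$$
\mathcal J(u)=\frac12\,\|B^{-1}u-\overline y\|_{L^2(Q)}^2+\frac12\,\varrho\,\|u\|_{X^*}^2 , \tag{1.1}
$$

where $y=B^{-1}u$ solves

$$
\Box y:=\partial_{tt}y-\gamma^2\Delta_xy=u\ \text{ in }Q,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y=\partial_ty=0\ \text{ at }t=0. \tag{1.2}
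$$

The space $X$ consists of the functions in $H^1(Q)$ that vanish on the lateral boundary and at $t=T$.

Langer, Löscher, Steinbach and Yang [12] treat such problems in an abstract state-based framework. They compute a finite element state $y_{\varrho h}$ and then recover a control $\widetilde u_{\varrho h}$ from it. For the Poisson equation and $\varrho=h^2$, their Theorem 2 gives

$$
\|B^{-1}\widetilde u_{\varrho h}-\overline y\|_{L^2}\le c\,h^s\,\|\overline y\|_{H^s_0},\qquad 0\le s\le1 . \tag{1.3}
$$

The control may be taken from the space $U_h^1$ of continuous piecewise linear functions, or from the space $U_h^0$ of piecewise constants on the dual mesh [12, Section 3.5].

The wave equation is presented as a further application in [12, Section 4.3]. For the *discrete* state, the order $h^s$ with $\varrho=h^2$ is known in this case too; see Löscher and Steinbach [14], and also [11]. The proof of (1.3), however, needs an approximation property of the adjoint solution. For the Poisson equation it follows from $H^2$ regularity, and it is not verified in [12] for the wave equation.

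We determine how much of (1.3) can be carried over to (1.2) by any method. For a finite-dimensional space $U_h\subset L^2(Q)$ and $H_0^s(Q)=[L^2(Q),H^1_0(Q)]_s$, put

$$
E_s(U_h):=\sup_{\|\overline y\|_{H^s_0(Q)}\le1}\ \inf_{u_h\in U_h}\|B^{-1}u_h-\overline y\|_{L^2(Q)},\qquad 0<s\le 1 .
$$

The cost of $u_h$ is not restricted. On the Kuhn mesh of $Q=(0,1)^{d+1}$, where $\gamma$ is also the Courant number, we obtain the following orders.

| dimension and speed | controls | $E_s(U_h)$ |
|---|---|---|
| $d\ge2$, $\gamma=1$ | $U_h^0$ | $\simeq h^{2s/3}$ |
| $d\ge2$, $\gamma=1$ | $U_h^1$ | $\simeq h^{3s/4}$ |
| $d=1$, $\gamma$ rational | $U_h^1$ | $\simeq h^{s}$ |
| $d=1$, $\gamma$ irrational with irrationality exponent $\mu$ | $U_h^1$ | critical exponent $4\mu s/(5\mu-1)$ |

The first two orders are upper bounds on all shape regular meshes. Thus the standard uniform mesh is a worst case. For $d\ge2$ we also show that the order $h^s$ fails for both spaces, and for every wave speed, under uniform Freudenthal refinement of any coarse mesh.

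A heuristic calculation explains the exponent $3/4$. A target of amplitude one and frequency $k$ requires a control of amplitude $k^2$. A piecewise linear control with this oscillation also contains aliases, of frequency $h^{-1}$ and relative amplitude $(hk)^2$. An elliptic equation damps them by the factor $h^2$. The wave equation damps an alias on the light cone only by the factor $h$. The resulting error $h^3k^4$ is of size one at $k=h^{-3/4}$, long before the mesh ceases to resolve the target. We make this rigorous for all controls at once, by means of a compactly supported test function that is exactly orthogonal to $U_h$.

Several ideas that we use or parallel are known. The analysis of lattice spaces through the aliases of their generator goes back to Strang and Fix [17]; see de Boor, DeVore and Ron [5], and Holtz and Ron [9] for Sobolev norms. Babuška and Sauter [2] proved that the pollution effect for the Helmholtz equation can be removed in one dimension, but not in two. High-frequency defects of discrete wave controls are surveyed by Zuazua [18], and spurious waves excited by discretized moving sources are studied in [15]. The last three works concern discretized differential operators, whereas our state equation is solved exactly. Small divisors are familiar from point control of strings. Ammari and Sini [1] recently derived worst-case cost bounds from Diophantine properties of the actuator positions. In our problem the control acts everywhere, and the small divisors come from the mesh. We are not aware of earlier lower bounds for $E_s(U_h)$ beyond the bound $c\,h^s$ given by counting dimensions.

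Section 2 contains an upper and a lower estimate for abstract control spaces. They are applied to $d\ge2$ in Section 3 and to $d=1$ in Section 4. Section 5 collects conclusions and open cases.

## 2 Abstract control spaces

### 2.1 Setting and upper error estimates

We write $n=d+1$ and $z=(z_0,\dots,z_d)=(t,x)$. The symbol $\nabla$ denotes the space-time gradient, $\|\cdot\|$ is the $L^2$ norm, and $\|\varphi\|_X=\|\nabla\varphi\|$. Generic positive constants $c$ are independent of $h\in(0,1]$ and of the target. Controls and targets are real, and linear operators are extended to complex functions where convenient.

For $u\in L^2(Q)$, problem (1.2) has a unique weak solution in $H^1(Q)$, and $\|\nabla B^{-1}u\|\le c\,\|u\|$; see [16, Theorem 5.1]. Given $g\in L^2(Q)$, the time-reversed problem therefore has a solution $\varphi\in X$ with $\|\varphi\|_X\le c\,\|g\|$ and $\langle B^{-1}u,g\rangle=\langle u,\varphi\rangle$. Hence

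$$
\|B^{-1}u\|\le c\,\|u\|_{X^*}. \tag{2.1}
$$

Moreover, $B^{-1}\Box v=v$ for $v\in C_0^\infty(Q)$.

Let $R_h$ be the $L^2$ projection onto $B^{-1}U_h$. Then $E_s(U_h)$ is the norm of $I-R_h:H^s_0(Q)\to L^2(Q)$, and interpolation gives

$$
E_s(U_h)\le c\,E_1(U_h)^s. \tag{2.2}
$$

We need a standard smoothing operator.

**Lemma 1.** *For $k\ge1$ there is a linear map $S_k:H^1_0(Q)\to C_0^\infty(Q)$ such that the support of $S_ky$ has distance at least $1/k$ from $\partial Q$, and*

$$
\|y-S_ky\|\le c\,k^{-1}\|\nabla y\|,\qquad \|S_ky\|_{H^r}\le c_r\,k^{r-1}\|\nabla y\|,\quad r=1,2,\dots
$$

*Proof.* Let $d_Q$ be the distance to $\partial Q$, and let $\chi_k=\min\{1,(k\,d_Q-2)_+\}$. Hardy's inequality $\|y/d_Q\|\le c\,\|\nabla y\|$ gives $\|y-\chi_ky\|\le c\,k^{-1}\|\nabla y\|$ and $\|\nabla(\chi_ky)\|\le c\,\|\nabla y\|$. Define $S_ky$ as the convolution of $\chi_ky$ with a standard mollifier of radius $1/k$. The usual mollifier estimates yield the claim. ∎

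Assume that, for some integer $p\ge0$, the $L^2$ projection $\Pi_h$ onto $U_h$ satisfies

$$
\|g-\Pi_hg\|\le c\,h^r\,\|g\|_{H^r(Q)}\qquad\text{for } g\in H^r(Q),\quad r=1,\dots,p+1. \tag{2.3}
$$

**Theorem 1.** *Let (2.3) hold, and put $\theta_p=(p+2)/(p+3)$. For all $d\ge1$, $\gamma>0$ and $0<s\le1$,*

$$
E_s(U_h)\le c\,h^{\theta_ps}.
$$

*More precisely, the minimizer $u_{\varrho h}$ of (1.1) over $U_h$ with $\varrho=h^{2\theta_p}$ satisfies*

$$
\|B^{-1}u_{\varrho h}-\overline y\|+\varrho^{1/2}\|u_{\varrho h}\|_{X^*}\le c\,h^{\theta_ps}\,\|\overline y\|_{H^s_0(Q)}. \tag{2.4}
$$

*Proof.* For $\overline y\in H^1_0(Q)$ let $k=h^{-\theta_p}$, $v=S_k\overline y$, and $u_h=\Pi_h\Box v$. For $\varphi\in X$ we have

$$
\langle\Box v-u_h,\varphi\rangle=\langle(I-\Pi_h)\Box v,(I-\Pi_h)\varphi\rangle\le c\,h^{p+2}\|v\|_{H^{p+3}}\|\varphi\|_X .
$$

Since $(hk)^{p+2}=h^{\theta_p}$, Lemma 1 gives $\|\Box v-u_h\|_{X^*}\le c\,h^{\theta_p}\|\nabla\overline y\|$. Together with (2.1) and $\|\Box v\|_{X^*}\le c\,\|\nabla v\|$, this implies

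$$
\|B^{-1}u_h-\overline y\|\le c\,h^{\theta_p}\|\nabla\overline y\|,\qquad\|u_h\|_{X^*}\le c\,\|\nabla\overline y\|.
$$

Thus $\mathcal J(u_{\varrho h})\le\mathcal J(u_h)$ proves (2.4) for $s=1$, while $\mathcal J(u_{\varrho h})\le\mathcal J(0)$ proves it for $s=0$. The minimizer depends linearly on $\overline y$, so interpolation completes the proof. ∎

### 2.2 Resonances and lower error estimates

The lower bounds require a lattice structure, but only on a small part of $Q$.

**Assumption (L).** There are a non-empty open set $G\subset Q$, a system of affine coordinates $z$, and a real compactly supported $\psi\in L^2(\mathbb R^n)$, all independent of $h$, with the following property. For small $h$, every $u_h\in U_h$ coincides on $G$ with a linear combination of the functions $\psi(z/h-j)$, $j\in\mathbb Z^n$.

We work in these coordinates, which changes norms only by fixed factors. Then $\Box=-P(D)$, where $D=-\mathrm i\nabla$ and $P$ is a real quadratic form with one positive and $d$ negative eigenvalues. Its bilinear form is denoted by $P(\cdot,\cdot)$. Let

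$$
\Psi(\xi)=\int_{\mathbb R^n}\psi(z)\,e^{\mathrm i\xi\cdot z}\,dz .
$$

We call a pair $(\zeta,\eta)\in\mathbb R^n\times\mathbb R^n$ *resonant* if

$$
|\zeta|\le1,\qquad \eta-\zeta\in2\pi\mathbb Z^n\setminus\{0\},\qquad P(\eta)=0 .
$$

In this case $|\eta|>1$, and the frequency $\zeta/h$ has the alias $\eta/h$ on the light cone.

**Lemma 2.** *Let (L) hold and $0<s\le1$. There are $c_0,c_1,h_0>0$ with the following property. If $h\le h_0$, and if a resonant pair satisfies*

$$
|P(\zeta)\,\Psi(\eta)|\ge c_0\,h\,|\eta|, \tag{2.5}
$$

*then $E_s(U_h)\ge c_1\,(h/|\zeta|)^s$.*

*Proof.* Fix a real $\chi\in C_0^\infty(G)$ with $\|\chi\|=1$. For $\xi\in\mathbb R^n$ define

$$
\chi_\xi(z)=\int\chi(z+hz')\,e^{\mathrm i\xi\cdot z'}\psi(z')\,dz' .
$$

For small $h$, and uniformly in $\xi$, we have

$$
\chi_\xi\in C_0^\infty(G),\qquad\|\chi_\xi\|_{H^2}\le c,\qquad\|\chi_\xi-\Psi(\xi)\chi\|\le c\,h. \tag{2.6}
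$$

Consider the test function

$$
w(z)=e^{\mathrm i\zeta\cdot z/h}\chi_\eta(z)-e^{\mathrm i\eta\cdot z/h}\chi_\zeta(z).
$$

The integral of its first term against $\psi(z/h-j)$ equals

$$
h^n\,e^{\mathrm i\zeta\cdot j}\iint\chi\big(h(j+z'+z'')\big)\,e^{\mathrm i\eta\cdot z'+\mathrm i\zeta\cdot z''}\,\psi(z')\,\psi(z'')\,dz'\,dz'' .
$$

The double integral is symmetric in $\zeta$ and $\eta$, and $e^{\mathrm i\zeta\cdot j}=e^{\mathrm i\eta\cdot j}$. Hence the two terms of $w$ give the same value, and $\int u_hw\,dz=0$ for all $u_h\in U_h$. Every state $y\in B^{-1}U_h$ therefore satisfies

$$
\int y\,P(D)w\,dz=0. \tag{2.7}
$$

We apply the identity

$$
P(D)\big(e^{\mathrm i\xi\cdot z/h}g\big)=e^{\mathrm i\xi\cdot z/h}\big[h^{-2}P(\xi)\,g+2h^{-1}P(\xi,D)g+P(D)g\big]
$$

to both terms of $w$. With $f=\chi\,e^{\mathrm i\zeta\cdot z/h}$, the conditions $P(\eta)=0$, $|\zeta|\le1<|\eta|$, and (2.6) give

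$$
P(D)w=h^{-2}P(\zeta)\Psi(\eta)\,f+R,\qquad\|R\|\le c_*\,|\eta|/h,
$$

where $c_*$ does not depend on the pair. If $c_0\ge2c_*$, then (2.5) and (2.7) imply

$$
\Big|\int y\,f\,dz\Big|\le\frac12\,\|y\|\qquad\text{for all } y\in B^{-1}U_h .
$$

Choose $\overline y\in\{\operatorname{Re}f,\operatorname{Im}f\}$ with $\|\overline y\|^2\ge1/2$. Since $y$ is real,

$$
\|y-\overline y\|^2\ge\|y\|^2-\|y\|+\frac12\ge\frac14\qquad\text{for all } y\in B^{-1}U_h. \tag{2.8}
$$

Finally, (2.5) implies $c_0h\le c\,|\zeta|$, so that $|\zeta|\ge h$ if $c_0$ is large enough. Thus $\|\overline y\|\le1$ and $\|\nabla\overline y\|\le c\,|\zeta|/h$. By interpolation, $\|\overline y\|_{H^s_0(Q)}\le c\,(|\zeta|/h)^s$, and (2.8) proves the assertion. ∎

The proof uses the differential equation only in $G$. Neither the initial and boundary conditions nor the form of the controls outside $G$ play a role.

## 3 Distributed control in several space dimensions

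### 3.1 Controls on primal and dual meshes

On an admissible, shape regular simplicial mesh of $Q$, let $U_h^1$ be spanned by the nodal hat functions. Let $U_h^0$ be spanned by the indicator functions of the barycentric dual cells. The dual cell of a node consists of those points of the adjacent simplices at which the barycentric coordinate of this node is the largest one.

We include all nodes. Removing or modifying the basis functions at the boundary, as in [12], does not affect the lower bounds. The space $U_h^p$ satisfies (2.3). This is the standard finite element estimate for $p=1$, and it follows from Poincaré's inequality on the nodal patches for $p=0$.

The *Kuhn mesh* of size $h$ divides each cube $h(j+[0,1]^n)$ into $n!$ simplices according to the order of the components of $z/h-j$. For $h=1$, the simplices containing the origin correspond to the $(n+1)!$ orderings of the numbers $z_0,\dots,z_d,0$. In each of them, the barycentric coordinates $\lambda_1,\dots,\lambda_n$ of the other vertices are the gaps between consecutive numbers. The coordinate of the origin is $\lambda_0=1-\lambda_1-\dots-\lambda_n$.

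It follows that the hat function of the origin is

$$
\psi(z)=\big|\{\sigma\in[0,1]:z+\sigma(1,\dots,1)\in[0,1]^n\}\big| .
$$

This gives the known box spline formula [6]

$$
\Psi(\xi)=\prod_{i=0}^{n}\operatorname{sinc}\frac{\ell_i(\xi)}2,\qquad\ell_i(\xi)=\xi_i\ \ (i\le d),\qquad\ell_n(\xi)=\xi_0+\dots+\xi_d, \tag{3.1}
$$

where $\operatorname{sinc}x=\sin x/x$.

Uniform refinement by Freudenthal's algorithm [8, 3] produces a fixed affine image of the Kuhn mesh with $h=2^{-l}$ inside each coarse simplex. Hence both $U_h^0$ and $U_h^1$ satisfy (L) on every such hierarchy, whatever the coarse mesh.

### 3.2 Sharp orders on the cube

Let $e_0,\dots,e_d$ be the unit vectors and $m=e_0-e_1$. For $\gamma=1$ we have $P(\xi)=\xi_0^2-\xi_1^2-\dots-\xi_d^2$, so $m$ lies on the light cone. For the dual cell we use the following lemma in place of (3.1).

**Lemma 3.** *Let $\psi$ be the indicator function of the dual cell $\omega$ of the origin in the Kuhn mesh of size one. There is an integer $j\ge1$ such that*

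$$
\Psi(2\pi jm)=0,\qquad m\cdot\nabla\Psi(2\pi jm)\neq0 .
$$

*Proof.* The integer translates of $\omega$ tile $\mathbb R^n$. Hence $|\omega|=1$, and $\Psi$ vanishes on $2\pi\mathbb Z^n\setminus\{0\}$.

On $\omega$, the variable $\sigma=z_0-z_1$ has a bounded density $g$ supported in $[-1,1]$, and

$$
m\cdot\nabla\Psi(2\pi jm)=\mathrm i\int\sigma g(\sigma)\,e^{2\pi\mathrm ij\sigma}\,d\sigma .
$$

Suppose that this vanishes for all $j\ge1$. By conjugation it vanishes for all $j\ne0$, so the 1-periodization of $\sigma g(\sigma)$ is constant. We test with the periodic function $\sigma-\lfloor\sigma\rfloor-\frac12$, which has mean zero, and obtain

$$
0=\int_\omega\sigma\Big(\sigma-\lfloor\sigma\rfloor-\frac12\Big)dz=\int_\omega\Big(\sigma^2-\frac{|\sigma|}2\Big)dz. \tag{3.2}
$$

We now compute the last integral. The $(n+1)!$ simplices at the origin cut $\omega$ into pieces of equal volume. In barycentric coordinates, each piece is the set $\{0\le\lambda_l\le\lambda_0,\ l=1,\dots,n\}$. Let $[\,\cdot\,]$ denote the mean value over this set, which is symmetric in $\lambda_1,\dots,\lambda_n$.

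On each piece, $|\sigma|$ is a sum of $i$ gaps, where $i$ is the distance between the positions of $z_0$ and $z_1$ in the ordering. The value $i\in\{1,\dots,n\}$ occurs with relative frequency $2(n+1-i)/(n(n+1))$. The averages of $i$ and $i(i-1)$ are therefore $(n+2)/3$ and $(n+2)(n-1)/6$. Consequently,

$$
\int_\omega\Big(\sigma^2-\frac{|\sigma|}2\Big)dz=\frac{n+2}6\Big(2[\lambda_1^2]+(n-1)[\lambda_1\lambda_2]-[\lambda_1]\Big).
$$

Since $\lambda_0+\dots+\lambda_n=1$, we have $[\lambda_1]=[\lambda_0\lambda_1]+[\lambda_1^2]+(n-1)[\lambda_1\lambda_2]$. The integral thus equals $-\frac{n+2}6\,[\lambda_1(\lambda_0-\lambda_1)]$. This is negative, which contradicts (3.2). ∎

**Theorem 2.** *Let $d\ge2$, $\gamma=1$ and $0<s\le1$. On the Kuhn mesh of $Q=(0,1)^{d+1}$ with $h=1/N$, $N\in\mathbb N$,*

$$
E_s(U_h^0)\simeq h^{2s/3},\qquad E_s(U_h^1)\simeq h^{3s/4},
$$

*where $\simeq$ denotes two-sided bounds with constants independent of $h$.*

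*Proof.* The upper bounds follow from Theorem 1. Since $E_s(U_h^p)>0$ for each $h$, it suffices to prove the lower bounds for small $h$.

Fix an integer $j\ge1$ and $\varepsilon>0$. For small $\delta>0$ put

$$
\beta=\frac{\varepsilon^2\delta^2}{4(2\pi j+\delta)},\qquad\zeta=\delta\,(m+\varepsilon e_2)+\beta\,(e_0+e_1),\qquad\eta=\zeta+2\pi jm .
$$

Then

$$
P(\eta)=4(2\pi j+\delta)\beta-\varepsilon^2\delta^2=0,\qquad P(\zeta)=4\delta\beta-\varepsilon^2\delta^2=-\varepsilon^2\delta^2+O(\delta^3).
$$

The pair is resonant, with $|\zeta|\le c\,\delta$ and $|\eta|\le c$.

For $p=1$ take $j=\varepsilon=1$. By (3.1),

$$
\Psi(\eta)=\operatorname{sinc}\Big(\pi+\frac{\delta+\beta}2\Big)\operatorname{sinc}\Big(\pi+\frac{\delta-\beta}2\Big)\operatorname{sinc}\Big(\frac\delta2\Big)\operatorname{sinc}\Big(\frac\delta2+\beta\Big)=\frac{\delta^2}{4\pi^2}+O(\delta^3).
$$

For $p=0$ take $j$ from Lemma 3. Choose $\varepsilon$ so small that $A:=(m+\varepsilon e_2)\cdot\nabla\Psi(2\pi jm)\ne0$. Then $\Psi(\eta)=A\delta+O(\delta^2)$.

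In both cases $|P(\zeta)\Psi(\eta)|\ge c\,\delta^{p+3}$. Thus (2.5) holds for $\delta=Ch^{1/(p+3)}$ with a sufficiently large fixed $C$ and all small $h$. Lemma 2 gives $E_s(U_h^p)\ge c\,(h/\delta)^s\ge c\,h^{\theta_ps}$. ∎

**Corollary 1.** *In the setting of Theorem 2, let $p\in\{0,1\}$.*

*(i) There is a target $\overline y\in H^s_0(Q)$, independent of $h$, for which no sequence of controls $u_h\in U_h^p$ satisfies $\|B^{-1}u_h-\overline y\|=O(h^{\theta s})$ with any $\theta>\theta_p$.*

*(ii) The accuracy $E_s(U_h^p)\le\varepsilon$ requires $\dim U_h^p\ge c\,\varepsilon^{-(d+1)/(\theta_ps)}$.*

*Proof.* The operators $h^{-\theta_ps}|\log h|\,(I-R_h):H_0^s(Q)\to L^2(Q)$ have unbounded norms. The uniform boundedness principle gives (i). Statement (ii) follows from Theorem 2 and $\dim U_h^p=(N+1)^{d+1}$. ∎

For example, if $d=3$ and $s=1$, dual mesh controls need at least $c\,\varepsilon^{-6}$ unknowns. An estimate like (1.3) would require only $O(\varepsilon^{-4})$.

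**Remark 1.** The accuracy test in the nested iteration [12, Algorithm 1] evaluates $\|y_{\varrho h}-\overline y\|$. Consider the targets constructed for Theorem 2, which satisfy $\|\overline y\|\le 1$. For $\varrho=h^2$, the estimate $\|y_{\varrho h}-\overline y\|\le c\,h\,\|\overline y\|_{H^1(Q)}$ of [14, Theorem 4.1] bounds this quantity by $c\,h^{1-\theta_p}$, which tends to zero. By (2.8), every control in $U_h^p$ nevertheless misses the target by at least $1/2$. For the wave equation, the test therefore does not certify the control.

### 3.3 Arbitrary coarse meshes, wave speeds, and shape functions

In general the light cone contains no non-zero lattice point. We show that it always passes close enough to one.

**Lemma 4.** *Let $d\ge2$, and let $P$ be any quadratic form on $\mathbb R^n$ with one positive and $d$ negative eigenvalues. There is a constant $C$ such that, for every small $\delta>0$, some resonant pair satisfies*

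$$
|\zeta|\le C\delta,\qquad|\eta|\le C/\delta,\qquad|P(\zeta)|\ge\delta^2/C,\qquad|\ell_i(\zeta)|\ge\delta/C\quad(i=0,\dots,n).
$$

*Proof.* Since $P$ is non-degenerate, the vectors $\nu$ for which $P(\nu,\cdot)$ is a multiple of some $\ell_i$ lie on $n+1$ lines. Choose $a\in\mathbb Z^n$ with $P(a)>0$. As $n\ge3$, there is a vector $b\in\mathbb Z^n$ outside the finitely many subspaces spanned by $a$ and one of these lines. The form $P$ is indefinite on the plane spanned by $a$ and $b$. Hence $\nu=b+\lambda a$ satisfies $P(\nu)=0$ for some real $\lambda$, and $\nu$ lies on none of the lines.

No $\ell_i$ vanishes identically on the hyperplane $\{P(\nu,\cdot)=0\}$. Neither does $P$, because this hyperplane has dimension $d\ge2$ and the light cone contains no plane. So there is a vector $\tau$ with

$$
P(\nu,\tau)=0,\qquad P(\tau)\ne0,\qquad\ell_i(\tau)\ne0\quad\text{for all }i.
$$

The restriction of $P$ to $\{P(\tau,\cdot)=0\}$ is non-degenerate and has the null vector $\nu$. This subspace therefore contains a vector $\nu'$ with $P(\nu')=0$ and $P(\nu,\nu')=1$.

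Let $\varepsilon\in(0,1)$. Dirichlet's approximation theorem provides integers $q,q'$ with $1\le q\le1/(\varepsilon\delta)$ and $|q\lambda-q'|\le\varepsilon\delta$. Put

$$
\eta=2\pi q\,\nu+\delta\tau-\frac{\delta^2P(\tau)}{4\pi q}\,\nu',\qquad\zeta=\eta-2\pi(qb+q'a).
$$

Then $P(\eta)=0$, $qb+q'a\ne0$, and $|\zeta/\delta-\tau|\le2\pi\varepsilon|a|+c\,\delta$. Fixing $\varepsilon$ small enough gives all the assertions. ∎

**Theorem 3.** *Let $d\ge2$, $\gamma>0$ and $0<s\le1$, and let (L) hold.*

*(i) If $\psi$ is the hat function of the Kuhn mesh, then for all small $h$*

$$
E_s(U_h)\ge c\,h^{\frac{2d+6}{2d+7}s}.
$$

*(ii) For every $\psi$ with $\int\psi\,dz\neq0$, we have $h^{-s}E_s(U_h)\to\infty$ as $h\to0$.*

*Proof.* (i) Take the pair from Lemma 4. Since $\ell_i(\eta)-\ell_i(\zeta)\in2\pi\mathbb Z$, each of the $d+2$ factors in (3.1) satisfies

$$
\Big|\operatorname{sinc}\frac{\ell_i(\eta)}2\Big|=\frac{2\,|\sin(\ell_i(\zeta)/2)|}{|\ell_i(\eta)|}\ge c\,\delta^2 .
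$$

Hence $|P(\zeta)\Psi(\eta)|/|\eta|\ge c\,\delta^{2d+7}$. Apply Lemma 2 with $\delta$ a large fixed multiple of $h^{1/(2d+7)}$.

(ii) For $d\ge2$, the two halves of the cone $\{P=0\}\setminus\{0\}$ are connected real-analytic manifolds. The function $\Psi$ is analytic and does not vanish near the origin. Its zeros are therefore nowhere dense in the cone.

Fix a small $\delta$ and take the pair from Lemma 4. Move $\eta$ slightly within the cone, and move $\zeta$ by the same vector. This gives a resonant pair with $P(\zeta)\Psi(\eta)\ne0$ and $|\zeta|\le2C\delta$. The pair is independent of $h$, so (2.5) holds for all small $h$. Lemma 2 yields

$$
\liminf_{h\to0}h^{-s}E_s(U_h)\ge c_1(2C\delta)^{-s},
$$

and $\delta$ can be taken arbitrarily small. ∎

In particular, no fixed ratio of the temporal and spatial mesh sizes restores the order $h^s$. Nor do tensor product B-splines of any fixed degree on a uniform grid with simple knots.

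**Remark 2.** The condition on the mean in (ii) cannot be dropped. Let $\Phi$ be the quadratic tensor product B-spline and $\psi=\Box\Phi$. This is a non-radiating source, a notion known from inverse source problems [4], and its transform vanishes on the whole light cone. Let $U_h$ be spanned by those $\psi(z/h-j)$ for which $\Phi(z/h-j)$ is supported in $Q$. Then $B^{-1}U_h$ is the corresponding spline space. Spline quasi-interpolation of $S_k\overline y$, with $k$ a small multiple of $1/h$, gives $E_s(U_h)\le c\,h^s$. The loss is thus caused by the form of the shape functions, and not by their number.

## 4 Distributed control in one space dimension

We now consider $U_h^1$ on the Kuhn mesh of $Q=(0,1)^2$ with $h=1/N$. After rescaling time, $\gamma$ becomes the mesh ratio $h_t/h_x$ for unit wave speed. For $\xi\in\mathbb R^2$ we write $\xi_\pm=\xi_0\pm\gamma\xi_1$, so that $P(\xi)=\xi_+\xi_-$. The Fourier transform is $\widehat v(\xi)=\int v\,e^{-\mathrm i\xi\cdot z}dz$, and $\psi$ is the hat function.

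### 4.1 Error estimates for interpolated controls

For $m\in\mathbb Z^2\setminus\{0\}$, let $n_m\in\{2,3\}$ count the non-zero numbers among $|m_0|$, $|m_1|$, $|m_0+m_1|$. Let $\Gamma_m$ be the reciprocal of the product of these non-zero numbers. The largest of the three is the sum of the other two, and so $\sum_{m\neq0}\Gamma_m<\infty$.

For real $x$ and integers $j\ne0$ we have $|\operatorname{sinc}(x+\pi j)|\le|x|/|j|$, as one sees by treating $|x|\le\pi|j|/2$ and $|x|>\pi|j|/2$ separately. Thus (3.1) gives

$$
|\Psi(h\xi+2\pi m)|\le\Gamma_m\,(h|\xi|)^{n_m}\qquad\text{for all }\xi\in\mathbb R^2. \tag{4.1}
$$

Define

$$
F_m^\pm(\xi)=\frac{|\xi_\pm|}{1+|\xi_\pm+2\pi m_\pm/h|},\qquad M_m(\xi)=\Gamma_m\,(h|\xi|)^{n_m}F_m^+(\xi)\,F_m^-(\xi).
$$

**Lemma 5.** *Let the support of $v\in C_0^\infty(Q)$ have distance at least $2h$ from $\partial Q$, and let $u_h\in U_h^1$ be the nodal interpolant of $\Box v$. Then*

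$$
\|B^{-1}u_h-v\|\le c\,h\,\|\nabla v\|+c\sum_{m\ne0}\|M_m\widehat v\|. \tag{4.2}
$$

*Proof.* Extend $f\in L^2(Q)$ by zero, and put

$$
y(z)=\int_0^1\!\!\int_0^1f\big(z-\sigma(1,\gamma)-\sigma'(1,-\gamma)\big)\,d\sigma\,d\sigma' .
$$

This function vanishes for $t<0$ and solves $\Box y=f$ for $t<1$. By the method of images,

$$
(B^{-1}f)(t,x)=\sum_{l\in\mathbb Z}\big[y(t,2l+x)-y(t,2l-x)\big],
$$

where the number of non-zero terms is bounded in terms of $\gamma$. Since $|\widehat y|=|\widehat f\,\operatorname{sinc}(\xi_+/2)\operatorname{sinc}(\xi_-/2)|$, we obtain

$$
\|B^{-1}f\|\le c\,\Big\|\frac{\widehat f}{(1+|\xi_+|)(1+|\xi_-|)}\Big\|. \tag{4.3}
$$

For $m\in\mathbb Z^2$ let

$$
v_m(z)=\int v(z+hz')\,e^{2\pi\mathrm im\cdot z'}\psi(z')\,dz' .
$$

Then $v_m\in C_0^\infty(Q)$ and $\widehat v_m(\xi)=\Psi(h\xi+2\pi m)\,\widehat v(\xi)$. We apply Poisson's summation formula to $z'\mapsto(\Box v)(z+hz')\,\psi(z')$ at the points $z'=j-z/h$. As $\psi$ is even, this gives

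$$
u_h(z)=\sum_{j\in\mathbb Z^2}(\Box v)(hj)\,\psi(z/h-j)=\sum_{m\in\mathbb Z^2}e^{2\pi\mathrm im\cdot z/h}\,\Box v_m(z).
$$

The last series converges absolutely and uniformly by (4.1). The term $m=0$ generates the state $v_0$, and $\|v_0-v\|\le c\,h\,\|\nabla v\|$. For each other term we use (4.3), shift the frequency by $2\pi m/h$, and apply (4.1). ∎

### 4.2 Sharp orders and the arithmetic of the wave speed

For irrational $\gamma$, the *irrationality exponent* $\mu\in[2,\infty]$ is the supremum of all $\mu'$ for which $|\gamma-m_0/m_1|<m_1^{-\mu'}$ has infinitely many solutions in positive integers. It equals $2$ for almost every $\gamma$ and, by Roth's theorem, for all irrational algebraic numbers. Every value in $[2,\infty]$ occurs; see [7, 10].

**Theorem 4.** *Let $d=1$ and $0<s\le1$, and consider the Kuhn mesh of $Q=(0,1)^2$.*

*(i) If $\gamma$ is rational, then $E_s(U_h^1)\simeq h^s$, with constants depending on $\gamma$.*

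*(ii) If $\gamma$ is irrational, then*

$$
\sup\big\{\theta:\ E_s(U_h^1)=O(h^{\theta s})\ \text{ as }h\to0\big\}=\frac{4\mu}{5\mu-1},
$$

*where the right-hand side is $4/5$ for $\mu=\infty$. The same holds if $h$ is restricted to powers of $1/2$.*

*Proof.* By (2.2), the upper error bounds need only be proved for $s=1$.

*Rational speeds.* Choose $q\in\mathbb N$ with $q\gamma\in\mathbb N$, and let $k=1/(Lh)$. We obtain $v$ from $S_k\overline y$ by averaging successively over the two segments $\{\sigma qh\,(1,\pm\gamma):|\sigma|\le1/2\}$. For a large fixed $L$ and small $h$, Lemma 5 applies. Moreover, $\|v-\overline y\|\le c\,h\,\|\nabla\overline y\|$ and

$$
\widehat v(\xi)=\operatorname{sinc}(qh\xi_+/2)\,\operatorname{sinc}(qh\xi_-/2)\,\widehat{S_k\overline y}(\xi).
$$

Since $qm_\pm$ is an integer,

$$
|\sin(qh\xi_\pm/2)|=|\sin(qh\xi_\pm/2+\pi qm_\pm)|\le\frac{qh}2\,|\xi_\pm+2\pi m_\pm/h| .
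$$

Therefore $F_m^\pm(\xi)\,|\operatorname{sinc}(qh\xi_\pm/2)|\le1$. The sum in (4.2) is then at most

$$
c\,\big(h^2\|S_k\overline y\|_{H^2}+h^3\|S_k\overline y\|_{H^3}\big)\le c\,h\,\|\nabla\overline y\|,
$$

which proves the upper bound in (i).

For the lower bound, consider the span of $\sin(\pi it)\sin(\pi jx)$, $1\le i,j\le N+2$. Its dimension exceeds $\dim U_h^1$. It thus contains a function $\overline y$ orthogonal to $B^{-1}U_h^1$, with $\|\overline y\|=1$ and $\|\overline y\|_{H^s_0(Q)}\le c\,h^{-s}$. This proves (i).

*Irrational speeds: lower error bound.* For $0<\kappa\le\infty$ put

$$
\vartheta(\kappa)=1-\frac1{5+4/\kappa},\qquad\text{so that}\qquad\vartheta(\mu-1)=\frac{4\mu}{5\mu-1}.
$$

Let $0<\kappa<\mu-1$. There are infinitely many $m\in\mathbb N^2$ for which $a:=m_0-\gamma m_1$ satisfies $0<|a|\le m_1^{-\kappa}$. Set

$$
\zeta=-2\pi a\,(1+\gamma,\,1),\qquad\eta=\zeta+2\pi m .
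$$

Then $\eta_-=0$, so the pair is resonant for large $m_1$. We have $P(\zeta)=4\pi^2(1+2\gamma)a^2$, $|\eta|\le c\,m_1$, and $|\ell_i(\zeta)|\simeq|a|$ for $i=0,1,2$. As in the proof of Theorem 3, (3.1) gives $|\Psi(\eta)|\ge c\,(|a|/m_1)^3$. Hence

$$
\frac{|P(\zeta)\Psi(\eta)|}{|\eta|}\ge c_2\,\frac{|a|^5}{m_1^4}\ge c_2\,|a|^{5+4/\kappa}
$$

with a constant $c_2>0$. Let $h$ be the largest power of $1/2$ with $c_0h\le c_2|a|^{5+4/\kappa}$. Then $|\zeta|\le c\,h^{1-\vartheta(\kappa)}$, and Lemma 2 gives

$$
E_s(U_h^1)\ge c\,h^{\vartheta(\kappa)s}
$$

along a sequence $h\to0$. Letting $\kappa\uparrow\mu-1$ shows that the supremum in (ii) is at most $\vartheta(\mu-1)$.

*Irrational speeds: upper error bound.* If $\mu<\infty$, take a finite $\kappa>\mu-1$. The definition of $\mu$ then gives

$$
|m_\pm|\ge c\,|m|^{-\kappa}\qquad\text{for all }m\in\mathbb Z^2\setminus\{0\}. \tag{4.4}
$$

If $\mu=\infty$, take $\kappa=\infty$ and $1/\kappa=0$; in this case (4.4) is not needed. For $0<\varepsilon<1/2$ put

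$$
\delta=h^{1-\vartheta(\kappa)},\qquad k=h^{\varepsilon-\vartheta(\kappa)},\qquad v=S_k\overline y .
$$

Lemma 5 applies for small $h$. We split each norm $\|M_m\widehat v\|$ at $|\xi|=\delta/h=kh^{-\varepsilon}$.

For $|\xi|>\delta/h$ we use $M_m(\xi)\le c\,\Gamma_m|\xi|^5$. By Lemma 1, these frequencies contribute at most

$$
c\,(kh^{-\varepsilon})^{5-r}\|v\|_{H^r}\le c\,k^4h^{\varepsilon(r-5)}\|\nabla\overline y\|\le c\,h\,\|\nabla\overline y\|
$$

to the sum in (4.2), if $r$ is fixed and large enough.

Now let $|\xi|\le\delta/h$, and put $\delta'=(1+\gamma)\delta$. Then $|\xi_\pm|\le\delta'/h$, and therefore

$$
F_m^\pm\le\delta'/h\quad\text{always},\qquad F_m^\pm\le\delta'/|m_\pm|\le1\quad\text{if }|m_\pm|\ge\delta'. \tag{4.5}
$$

Call $m\ne0$ *critical* if $\min\{|m_+|,|m_-|\}<\delta'$. For non-critical $m$ we have $M_m(\xi)\le\Gamma_mh|\xi|$. These indices contribute at most $c\,h\,\|\nabla v\|$.

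Let $m$ be critical and $h$ small. Since $\gamma\ne1$, each of $|m_0|$, $|m_1|$, $|m_0+m_1|$ is at least $c\,|m|$. Also $\max\{|m_+|,|m_-|\}\ge c\,|m|\ge\delta'$. Thus (4.5) gives

$$
M_m(\xi)\le c\;\frac{\delta^2\,h|\xi|}{|m|^3}\cdot\frac\delta h\cdot\frac\delta{|m|}=c\,\frac{\delta^4|\xi|}{|m|^4}.
$$

It remains to sum over the critical indices. For either sign, consider the set $\{m\in\mathbb Z^2:|m_\pm|<\delta'\}$, which includes $0$. The difference $m'$ of two distinct points of this set satisfies $|m'_\pm|<2\delta'$. For small $h$ it follows that $|m_1'|\ge c\,|m'|\ge c\,\delta^{-1/\kappa}$, where we use (4.4) if $\kappa<\infty$. The second coordinates of these points are therefore separated by $c\,\delta^{-1/\kappa}$, and

$$
\sum_{m\ \text{critical}}|m|^{-4}\le c\,\delta^{4/\kappa}.
$$

So the critical indices contribute at most $c\,\delta^{4+4/\kappa}\|\nabla v\|=c\,h^{\vartheta(\kappa)}\|\nabla v\|$.

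Adding the smoothing error $\|v-\overline y\|\le c\,k^{-1}\|\nabla\overline y\|$, we arrive at

$$
E_1(U_h^1)\le c\,h^{\vartheta(\kappa)-\varepsilon}.
$$

Finally let $\varepsilon\downarrow0$ and, if $\mu<\infty$, let $\kappa\downarrow\mu-1$. This proves (ii). ∎

For example, the speed $\gamma=\sqrt2$ has the critical exponent $8s/9$, while every rational approximation of it has the exponent $s$.

## 5 Conclusions and outlook

We have determined how far the estimate (1.3) for the exact state extends to the wave equation. For $d\ge2$ and unit speed on the Kuhn mesh of the cube, the two control spaces of [12] admit exactly the worst-case orders $h^{2s/3}$ and $h^{3s/4}$. Minimizing (1.1) over these spaces, with the exact state equation, attains them for $\varrho=h^{4/3}$ and $\varrho=h^{3/2}$, respectively. The order $h^s$ cannot be recovered by changing the wave speed or the coarse mesh of a Freudenthal hierarchy, but non-radiating shape functions do recover it. For $d=1$ and piecewise linear controls on the Kuhn mesh, the best exponent is determined by the arithmetic of the Courant number.

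The lower bounds are worst-case statements, obtained from oscillating targets. They require one shape function per node and a lattice structure on some fixed open set. They do not cover meshes that are unstructured on every level, or controls that are constant on each simplex, as used in [14]. In these two cases Theorem 1 gives an upper bound for shape regular meshes, and we do not know whether it is sharp. For $d\ge2$ and a general Freudenthal hierarchy, Theorems 1 and 3 place the exponent for $U_h^1$ between $3s/4$ and $(2d+6)s/(2d+7)$. Its exact dependence on the coarse mesh remains open.
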